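# A Short Proof of the FPTAS for Dendritic Connectivity in Multi-Objective Optimization on Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi et al. (2018) showed that dynamic programming with rounding gives a fully polynomial-time approximation scheme (FPTAS) for the Pareto frontier of a tree-structured network when one objective is the dendritic connectivity index $\mathrm{DCI}_P$. We give a short, self-contained proof, using a different state and a single rounding rule for all objectives. The tree is assembled one edge at a time, and every update is affine, with nonnegative coefficients, in each of the two parts being joined. One induction then bounds all errors. The proof covers $\mathrm{DCI}_P$ together with any fixed number of objectives given by affine tree recurrences, such as energy and longitudinal connectivity. The data may be arbitrary nonnegative rationals, and dams may be partially passable.

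## 1 INTRODUCTION

Hydropower dams generate energy but divide a river into pieces, so a planner who chooses dam sites needs to see the trade-offs among several objectives. Fragmentation is commonly measured by the indices of Cote et al. [2]. The index $\mathrm{DCI}_D$ measures how much of the river can be reached from its mouth, and $\mathrm{DCI}_P$ measures how likely two random locations are to be connected. The Pareto frontier can be exponentially large, and the goal is to approximate it in polynomial time.

In [9], Wu et al. approximated the frontier by rounded dynamic programming (DP) for objectives including energy and $\mathrm{DCI}_D$. In [7, Theorem 3], Shi et al. extended this FPTAS to $\mathrm{DCI}_P$. They make the tree binary and store two numbers: the length $C$ connected to the current node, and the sum $Q$ of the squared lengths of the sections already cut off. They justify dominance pruning for this state, round $C$ and $Q$ on different grids, compare the error in $Q$ with a lower bound on the objective, and track the error that squaring carries from $C$ into $Q$. The error bound for $C$ and the completion of the proof are taken from [9].

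Our ingredients have precedents. The recurrence for pairwise connectivity is a symmetric, edge-by-edge form of the one used by Wu, Sheldon, and Zilberstein [11] for a single objective under a budget. Keeping one solution per cell of a geometric grid is the trimming method, which goes back to Ibarra and Kim [4] and was systematized by Woeginger [8]. It is used for Pareto sets in [3, 6], and for sums over tree decompositions in [1, 5]. The contribution here is the short proof obtained by combining the two. No result of these papers is assumed.

**Our Contributions:** (1) We prove the FPTAS theorem of [7] from one recurrence, one induction, and a count of rounded values. We need no conversion to a binary tree, no dominance theorem, no lower bound on the objective, and no separate error analysis for different objectives. (2) The same proof allows partially passable dams, whereas [7] treats impassable ones. (3) The running time is polynomial in the bit length of the input, however widely the lengths and rewards vary. For comparison, the grid for $C$ in [7] has a step proportional to the length of the current node, and the running-time analysis of such grids in [10] assumes that all node rewards lie between two constants.

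**Preview of Results:** In place of $Q$ we store the whole numerator of $\mathrm{DCI}_P$. An update then never multiplies two quantities from the same subtree. Consequently, if we round every coordinate to its leading binary digits, each edge costs one rounding factor. Our rounding rule replaces the particular grids of [7], which we do not analyze.

## 2 PROBLEM FORMULATION

In this section we define $\mathrm{DCI}_P$, the other objectives, and the approximation guarantee.

### 2.1 Definition of $\mathrm{DCI}_P$

The network is a tree $T=(V,E)$ with $n$ nodes, directed away from its root $s$. A node $v$ is a region of river of length $c_v\ge 0$, and $L=\sum_v c_v>0$. Edges are dam sites, and a *policy* $\pi\subseteq E$ is the set of dams built.

Each edge $e$ has a passability $t_e\in[0,1]$, which takes one of two given values according to whether $e\in\pi$. Let $t(x,y)$ be the product of the passabilities on the path between $x$ and $y$, with $t(x,x)=1$. Put

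$$
F(\pi)=\sum_{x\in V}\sum_{y\in V}c_xc_y\,t(x,y),
\qquad
C(\pi)=\sum_{y\in V}c_y\,t(s,y).
\tag{1}
$$

Then $\mathrm{DCI}_P=100F/L^2$ and $\mathrm{DCI}_D=100C/L$. The setting of [7] is $t_e=0$ for $e\in\pi$ and $t_e=1$ otherwise. In that case $F$ is the sum of the squared lengths of the components of $T-\pi$.

### 2.2 Encoding of the Other Objectives

There are $d$ further objectives $Z^1,\dots,Z^d$, each to be maximized or minimized. Each is the value at $s$ of an *affine tree recurrence*

$$
Z_u=r_u+\sum_{e=(u,v)\in E}\bigl(g_e+p_eZ_v\bigr),
\tag{2}
$$

with its own node rewards $r_u$, edge rewards $g_e$, and transfer factors $p_e$. Like $t_e$, each of $g_e$ and $p_e$ takes one of two given values according to whether $e\in\pi$.

For instance, energy has $r_u=0$ and $p_e=1$, with $g_e$ equal to the output of the dam if it is built and $0$ otherwise. Additive costs and risks have the same form. Longitudinal connectivity has $r_u=c_u$, $g_e=0$, and $p_e=t_e$, and sediment transport is similar. An existing dam is an edge whose coefficients do not depend on the decision.

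All input numbers are nonnegative rationals written in binary, and $N\ge n$ is the bit length of the instance.

For $0<\epsilon<1$, a set $P$ of policies *$\epsilon$-approximates the Pareto frontier* if, for every policy $\pi$, some $\pi'\in P$ satisfies both of the following:

- $f(\pi')\ge(1-\epsilon)f(\pi)$ for every maximized objective $f$;
- $f(\pi')\le f(\pi)/(1-\epsilon)$ for every minimized objective $f$.

Using $\epsilon/2$ in place of $\epsilon$ gives the convention with factors $1+\epsilon$. An FPTAS computes such a set in time polynomial in $N$ and $1/\epsilon$.

As usual, $d$ is fixed. Some such restriction is necessary: if every edge has one objective that rewards building and another that rewards not building, then $P$ must contain all $2^{n-1}$ policies.

## 3 DP ALGORITHM

By a *subtree* we mean a connected subgraph $S$ of $T$, rooted at its node nearest to $s$. Applying (1) and (2) to $S$ alone assigns to each policy $\pi$ on $S$ a *value vector*

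$$
z(\pi)=(F,\,C,\,Z^1,\dots,Z^d).
$$

A single node $u$ has only the empty policy, with vector $(c_u^2,c_u,r_u^1,\dots,r_u^d)$.

### 3.1 Computing $\mathrm{DCI}_P$ One Edge at a Time

**Combination Step:** Let $S$ have root $u$ and at least one edge. Deleting an edge $e=(u,v)$ leaves a subtree $A$ rooted at $u$ and a subtree $B$ rooted at $v$. A policy on $S$ consists of a policy on $A$, a policy on $B$, and a decision at $e$. Writing subscripts for the values on $A$ and $B$, we have

$$
\begin{aligned}
F&=F_A+F_B+2t_e\,C_AC_B,\\
C&=C_A+t_e\,C_B,\\
Z&=Z_A+g_e+p_e\,Z_B\qquad\text{for each }Z\in\{Z^1,\dots,Z^d\}.
\end{aligned}
\tag{3}
$$

The first two lines follow from (1), because $t(x,y)=t(x,u)\,t_e\,t(v,y)$ for $x\in A$ and $y\in B$. The third is (2) with the summand for $e$ written separately.

The error analysis uses only the following property of (3).

> $(\ast)$ Once the decision at $e$ is fixed, every term is a nonnegative constant times at most one coordinate from $A$ and at most one coordinate from $B$.

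### 3.2 One Rounding Scheme for All Objectives

For $0<\theta\le1$, call two nonnegative vectors $x,y$ *$\theta$-close* if $\theta x\le y$ and $\theta y\le x$ in every coordinate. If $x,y$ are $\theta$-close and $y,w$ are $\theta'$-close, then $x,w$ are $\theta\theta'$-close.

Let $b$ be the least integer with $2^b\ge n/\epsilon$, and let $\lambda=1-2^{-b}$. We round a number by keeping its $b+1$ leading binary digits. That is, $[0]=0$, and

$$
[x]=2^{q-b}\left\lfloor x/2^{q-b}\right\rfloor
\qquad\text{if }2^q\le x<2^{q+1},\ q\in\mathbb Z.
$$

Vectors are rounded coordinate by coordinate. Since $\lambda x\le[x]\le x$, two vectors with the same rounding are $\lambda$-close.

**Pruning Step:** Among candidate policies with the same rounded vector, keep any one. Each policy is stored with its exact vector, and rounding serves only to decide which policies are kept.

---

**Algorithm 1:** $\mathrm{Cover}(S)$

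1. If $S$ is a single node, return $\{\emptyset\}$.
2. Delete an edge $e$ at the root of $S$, obtaining $A$ and $B$.
3. Compute $P_A\leftarrow\mathrm{Cover}(A)$ and $P_B\leftarrow\mathrm{Cover}(B)$.
4. For all $\alpha\in P_A$ and $\beta\in P_B$, form the candidates $\alpha\cup\beta$ and $\alpha\cup\beta\cup\{e\}$, and compute their vectors by (3).
5. Return one candidate for each rounded vector $[z]$ that occurs.

---

**THEOREM 1.** *Let $S$ be a subtree with $k$ edges. For every policy $\pi$ on $S$, there is a policy $\pi'\in\mathrm{Cover}(S)$ such that $z(\pi)$ and $z(\pi')$ are $\lambda^k$-close.*

**PROOF.** We use induction on $k$. For $k=0$, take $\pi'=\pi=\emptyset$.

For $k\ge 1$, let $A$ and $B$ have $i$ and $j$ edges, so that $i+j=k-1$. By induction, the parts of $\pi$ on $A$ and $B$ can be replaced by policies in $P_A$ and $P_B$ whose vectors are $\lambda^i$-close and $\lambda^j$-close to theirs. Keeping the decision of $\pi$ at $e$, we obtain a candidate $\rho$ in line 4.

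By $(\ast)$, each term of (3) for $\rho$ is $\lambda^{i+j}$-close to the same term for $\pi$. Adding the terms shows that $z(\rho)$ is $\lambda^{i+j}$-close to $z(\pi)$. Line 5 keeps a policy $\pi'$ with $[z(\pi')]=[z(\rho)]$, so $z(\pi')$ is $\lambda$-close to $z(\rho)$. Hence $z(\pi')$ is $\lambda^{i+j+1}$-close to $z(\pi)$. $\square$

It remains to count the rounded vectors, which gives the main theorem.

**THEOREM 2.** *Consider a tree-structured network with nonnegative rational data, whose objectives are $\mathrm{DCI}_P$ and a fixed number $d$ of objectives of the form (2). The DP algorithm with rounding, Algorithm 1, is an FPTAS for its Pareto frontier. It returns $O\bigl((nN/\epsilon)^{d+2}\bigr)$ policies.*

**PROOF.** *Accuracy.* By Bernoulli's inequality, $\lambda^{n-1}\ge1-n2^{-b}\ge1-\epsilon$. By Theorem 1, the vector of every policy on $T$ is therefore $(1-\epsilon)$-close to that of a policy in $\mathrm{Cover}(T)$. Closeness is two-sided, and $\mathrm{DCI}_P$ is a fixed multiple of $F$, so this is the required guarantee for maximized and minimized objectives alike.

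*Running time.* Expanding (1) and (2) writes each coordinate of any value vector as a sum of at most $n^2$ products of input numbers, with no input entry used more than twice in a product. Let $D\le2^N$ be the product of the denominators of all input entries. Each coordinate is then an integer multiple of $D^{-2}$ and is at most $n^24^N$. Thus it has $O(N)$ bits, and it is either zero or lies in $[4^{-N},\,n^24^N]$.

This range meets $O(N)$ intervals $[2^q,2^{q+1})$, and each contains $2^b<2n/\epsilon$ rounded values. Since there are $d+2$ coordinates, every call returns at most $M=O\bigl((nN/\epsilon)^{d+2}\bigr)$ policies. There is one combination step for each of the $n-1$ edges. It forms at most $2M^2$ candidates, which are pruned by sorting their rounded vectors. The total time is $M^2\cdot\mathrm{poly}(N,\log(1/\epsilon))$. $\square$

If a set of mutually non-dominated policies is wanted, dominated policies can be deleted from the final output without affecting the guarantee.

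## 4 CONCLUSION

We have given a self-contained proof that rounded dynamic programming is an FPTAS for $\mathrm{DCI}_P$ together with any fixed number of nonnegative affine tree objectives. Storing the full pairwise sum gives every update property $(\ast)$, so $\mathrm{DCI}_P$ needs no error analysis of its own. The result is a worst-case guarantee, and we make no claim about practical speed relative to the implementation in [7].

## REFERENCES

[1] Ho-Lin Chen, Po-Yu Chou, Prathamesh Dharangutte, Jie Gao, Shang-En Huang, and Fang-Yi Yu. 2026. Packing compact subgraphs with applications to districting. arXiv:2604.09522.

[2] David Cote, Dan G. Kehler, Christina Bourne, and Yolanda F. Wiersma. 2009. A new measure of longitudinal connectivity for stream networks. *Landscape Ecology* 24, 1, 101–113.

[3] Thomas Erlebach, Hans Kellerer, and Ulrich Pferschy. 2002. Approximating multiobjective knapsack problems. *Management Science* 48, 12, 1603–1612.

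[4] Oscar H. Ibarra and Chul E. Kim. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22, 4, 463–468.

[5] Michael Lampis. 2014. Parameterized approximation schemes using graph widths. In *ICALP*. arXiv:1311.2466.

[6] Christos H. Papadimitriou and Mihalis Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. In *FOCS*.

[7] Qinru Shi, Jonathan M. Gomes-Selman, Roosevelt García-Villacorta, Suresh Sethi, Alexander S. Flecker, and Carla P. Gomes. 2018. Efficiently optimizing for dendritic connectivity on tree-structured networks in a multi-objective framework. In *COMPASS '18*. doi:10.1145/3209811.3209878.

[8] Gerhard J. Woeginger. 2000. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing* 12, 1, 57–74.

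[9] Xiaojian Wu, Jonathan Gomes-Selman, Qinru Shi, Yexiang Xue, Roosevelt García-Villacorta, Elizabeth Anderson, Suresh Sethi, Scott Steinschneider, Alexander Flecker, and Carla P. Gomes. 2018. Efficiently approximating the Pareto frontier: Hydropower dam placement in the Amazon basin. In *AAAI*.

[10] Xiaojian Wu, Akshat Kumar, Daniel Sheldon, and Shlomo Zilberstein. 2017. Robust optimization for tree-structured stochastic network design. In *AAAI*. arXiv:1612.00104.

[11] Xiaojian Wu, Daniel Sheldon, and Shlomo Zilberstein. 2014. Stochastic network design in bidirected trees. In *Advances in Neural Information Processing Systems*, 882–890.
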